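# Asymptotic Efficiency of Local Estimators for Higher-Order Boltzmann Machines: An Exact Limit and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudolikelihood, ratio matching and contrastive divergence avoid the partition function by comparing nearby configurations. We determine exactly how much statistical efficiency this strategy must give up in large Boltzmann machines of order $k\ge3$ with Gaussian weights, in their paramagnetic phase. Below the dynamical glass transition it gives up nothing: a polynomial-time estimator has efficiency tending to one. Above the transition, the best possible efficiency drops discontinuously to $1-q_*^k$, where $q_*$ solves a scalar equation. The bound allows neighborhoods of linear Hamming radius and any proper transfer functions, subject only to an exponential bound on conditioning. Contrastive divergence attains it. We also compute the efficiency of the single-flip estimators and show that pseudolikelihood is the unique best. As $k$ grows, pseudolikelihood becomes optimal among all local estimators, although its efficiency is exponentially small in $k$.

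## 1 Introduction

Boltzmann machines [Ackley et al., 1985] define a distribution through an energy function and a normalizing sum with exponentially many terms. Maximum likelihood makes the best asymptotic use of the data, but it needs this sum. Pseudolikelihood [Besag, 1975], composite likelihood [Lindsay, 1988], ratio matching [Hyvärinen, 2007] and contrastive divergence [Hinton, 2002] use only probability ratios between nearby configurations, in which the sum cancels.

Marlin and de Freitas [2011] described a large family of such estimators by two design choices, a neighborhood structure and a transfer function. In a third-order machine on three variables, they found that neither pseudolikelihood nor ratio matching dominates the other. They asked how efficiency depends on the two choices, which transfer function is best for a given model class, and how these estimators compare with sampling-based ones. Behind these questions is a more basic one. When can a better design remove the loss of efficiency, and when is the loss unavoidable?

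Existing theory mostly concerns particular estimators. Liang and Jordan [2008] compare composite likelihoods, and Nagai and Yano [2026] characterize when scoring rules built from Stein operators are efficient. The closest work is that of Koehler et al. [2023]. They bound the error of score matching and its discrete analogues by functional inequalities, and they show that score matching becomes inefficient when a statistic aligned with a sparse cut is added to the model. Glaser et al. [2024] show that contrastive divergence is nearly efficient under a mixing assumption. For random weights, Bachschmid-Romano and Opper [2017] use the replica method to predict the errors of nodewise estimators in pairwise models. Chandrasekaran and Klivans [2024] prove polynomial-time learnability at every order. None of these results identifies the best efficiency attainable by local methods.

This paper finds that efficiency for fully connected machines of order $k\ge3$ with Gaussian weights. It equals one up to the dynamical glass transition [Kirkpatrick and Thirumalai, 1987], and no spectral gap assumption is needed to attain it. Past the transition it is an explicit constant smaller than one. The loss concerns the model's own parameters and affects a positive fraction of all directions in parameter space.

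## 2 Random Boltzmann Machines

Fix $k\ge3$. For $x\in\{\pm1\}^D$ and a set $I$ of indices, write $x_I=\prod_{d\in I}x_d$. The sufficient statistic is $T(x)=(x_I)_{|I|=k}$, of dimension $D_\theta=\binom Dk$. The model is

$$P_\theta(x)=\frac{1}{\mathcal Z_\theta}\exp\big(\theta^TT(x)\big).\tag{2.1}$$

The true weights $\theta_I$ are drawn independently from $N(0,\sigma^2)$, where $\sigma^2=\beta^2D/D_\theta$. This is the Ising $k$-spin glass at inverse temperature $\beta$. We write $\mathbb E_\theta$ for expectation under $P_\theta$, and $\mathcal F$ for the Fisher information, which is the covariance of $T$.

Our results are stated in terms of three scalar functions. Let $G$ be standard normal and let $Z_\lambda=\lambda+\sqrt\lambda\,G$. Define

$$\xi(q)=\beta^2q^k,\qquad\gamma(\lambda)=\mathbb E\tanh Z_\lambda,$$

$$\Phi(q)=\mathbb E\log\cosh Z_{\xi'(q)}-\tfrac12(1+q)\xi'(q)+\tfrac12\xi(q).$$

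The density of $Z_\lambda$ is $e^{z-\lambda/2}$ times that of $\sqrt\lambda\,G$. This and Gaussian integration by parts give the standard identities $\gamma=\mathbb E\tanh^2Z_\lambda$, $\gamma'=\mathbb E\operatorname{sech}^4Z_\lambda$ and

$$\Phi'(q)=\tfrac12\xi''(q)\big(\gamma(\xi'(q))-q\big).\tag{2.2}$$

Let $q_*$ be the largest solution in $[0,1]$ of $q=\gamma(\xi'(q))$. The *dynamical threshold* $\beta_d$ is defined by

$$\beta_d^2=\min_{\lambda>0}B(\lambda),\qquad B(\lambda)=\frac{\lambda}{k\gamma(\lambda)^{k-1}}.$$

**Lemma 2.1.** *If $\beta<\beta_d$, then $q_*=0$. If $\beta>\beta_d$, there is a $q_-\in(0,q_*)$ such that $\gamma(\xi'(q))-q$ is negative on $(0,q_-)$, positive on $(q_-,q_*)$ and negative on $(q_*,1]$. There is a unique $\beta_c>\beta_d$ at which $\Phi(q_*)=0$. For all $\beta<\beta_c$, we have $\Phi<0$ on $(0,1]$.*

*Proof:* For $q>0$, the difference $\gamma(\xi'(q))-q$ has the sign of $\beta^2-B(\xi'(q))$. Put $s=\log\lambda$. Then

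$$d\gamma/ds=\lambda e^{-\lambda/2}\,\mathbb E\operatorname{sech}^3\big(e^{s/2+\log|G|}\big).$$

The function $v\mapsto\operatorname{sech}^3(e^v)$ and the density of $\log|G|$ are log-concave. By Prékopa's theorem, so are $d\gamma/ds$ and its integral $\gamma$, as functions of $s$. Hence $\log B$ is convex in $s$. It tends to infinity at both ends, which proves the first two claims.

For $\beta\le\beta_d$, Equation 2.2 and $\Phi(0)=0$ give $\Phi<0$ on $(0,1]$. For $\beta>\beta_d$, the only possible positive maximum is at $q_*$. The value $\Phi(q_*)$ is negative near $\beta_d$ by continuity. Its derivative in $\beta$ is $\beta q_*^k$, which is positive and increasing. $\square$

The range $\beta<\beta_c$ is the paramagnetic phase of the model [Chen, 2019].

## 3 Local Estimators

### 3.1 Asymptotic Efficiency

We consider estimators from $N$ independent data cases that satisfy

$$\sqrt N(\hat\theta-\theta)=\frac1{\sqrt N}\sum_{n=1}^N\Psi(x_n)+o_P(1),\qquad\mathbb E_\theta\Psi=0,\qquad\mathbb E_\theta[\Psi T^T]=\mathrm{Id}.$$

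The asymptotic covariance is $\Sigma=\mathbb E_\theta[\Psi\Psi^T]$. A consistent root of a smooth unbiased estimating equation $\sum_n\psi_\theta(x_n)=0$ has this form when $H=\mathbb E_\theta[\psi T^T]$ is invertible. In that case $\Psi=H^{-1}\psi$ and $\Sigma=H^{-1}JH^{-T}$, where $J=\mathbb E_\theta[\psi\psi^T]$ [van der Vaart, 2000, Ch. 5]. Maximum likelihood has $\Sigma^{ML}=\mathcal F^{-1}$.

The eigenvalues of $\mathcal F^{-1/2}\Sigma^{-1}\mathcal F^{-1/2}$ lie in $[0,1]$. They are the efficiencies relative to maximum likelihood in the principal directions. We call their average the *efficiency*:

$$\operatorname{eff}=\frac1{D_\theta}\operatorname{tr}\big(\Sigma^{ML}\Sigma^{-1}\big)\ \ge\ \left(\frac{\det\Sigma^{ML}}{\det\Sigma}\right)^{1/D_\theta}.\tag{3.1}$$

An upper bound on efficiency therefore also applies to the determinant ratio used by Marlin and de Freitas [2011]. These quantities are defined by letting $N\to\infty$. We then study them as $D\to\infty$.

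### 3.2 Definition of Locality

For a function $u$ on the cube, let $\operatorname{osc}_ru(x)$ be the maximum of $|u(x)-u(x')|$ over all $x'$ within Hamming distance $r$ of $x$. An estimator is *$(r,\kappa)$-local* at $\theta$ if

$$\big|\mathbb E_\theta[\Psi u]\big|\le\kappa\,\mathbb E_\theta[\operatorname{osc}_ru]\quad\text{for every }u.\tag{3.2}$$

The left side is the speed at which the estimate moves when the data distribution is tilted by $e^{\epsilon u}$. A local estimator detects a tilt only through its effect on the probability ratios of nearby configurations.

Some bound on $\kappa$ is necessary, because the cube is connected and even maximum likelihood satisfies Equation 3.2 for some finite $\kappa$. We will allow $\kappa$ to be exponentially large. We place no limit on running time, and the estimator may be designed for the true $\theta$.

## 4 Applications

### 4.1 Generalized Estimators

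The criterion of Marlin and de Freitas [2011] averages the following function over the data, where $Q$ is the unnormalized probability:

$$m_Q(x)=\frac1C\sum_{c=1}^Cg_c(R_c),\qquad R_c=\frac{Q(x)}{\sum_{x'\in\mathcal N_c(x)}Q(x')}.$$

Let $\partial_f$ denote the derivative along $Qe^{\epsilon f}$ at $\epsilon=0$. We call the criterion *proper* if $\mathbb E_Q[\partial_fm_Q]=0$ for all positive $Q$ and all $f$. This is the first-order condition for a proper scoring rule [Dawid et al., 2012]. It holds for every composite conditional likelihood.

**Proposition 4.1.** *Suppose that the criterion is proper, $H$ is invertible, and each $\mathcal N_c(x)$ lies within distance $r$ of $x$. Suppose that $|Rg_c'(R)|+|R^2g_c''(R)|\le M$ at all ratios that occur under $\theta$. Then the estimator is $(r,\,3M\sqrt{D_\theta}\,\|H^{-1}\|)$-local.*

*Proof:* We have $\psi_I=\partial_fm_Q$ with $f=x_I$. Differentiating the propriety condition along $u$ gives $\mathbb E_\theta[\psi_Iu]=-\mathbb E_\theta[\partial_u\partial_fm_Q]$. For one component,

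$$\partial_u\partial_f\,g(R)=(R^2g''+Rg')(f(x)-\bar f)(u(x)-\bar u)-Rg'\operatorname{Cov}(f,u).$$

The means and the covariance are under $Q$ normalized on $\mathcal N_c(x)$. The right side is at most $3M\operatorname{osc}_ru(x)$ in absolute value. $\square$

### 4.2 Pseudolikelihood and Ratio Matching

A *single-flip* estimator has one component for each coordinate $d$, whose neighborhood consists of $x$ and its flip at $d$. All components share a smooth transfer function $g$. Put $z_d=\sum_{I\ni d}\theta_Ix_I$. Up to a constant factor,

$$\psi_I=x_I\sum_{d\in I}\phi(z_d),\qquad\phi(z)=\frac{d}{dz}\,g\Big(\frac1{1+e^{-2z}}\Big).\tag{4.1}$$

We call $g$ *admissible* if $e^z\phi(z)$ is even and $0<\phi(z)\le Ke^{K|z|}$ for some $K$. Evenness makes the $d$-th term of $\psi_I$ have mean zero given $x_{-d}$, so the criterion is proper. Pseudolikelihood has $g(R)=\log R$ and $\phi=1-\tanh z$. Ratio matching has $g(R)=-(1-R)^2$ and $\phi\propto(1-\tanh z)\operatorname{sech}^2z$. Both are admissible.

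For admissible $g$, the matrix $H$ is symmetric and positive definite, with

$$c^THc=\sum_d\mathbb E_\theta\Big[\phi(z_d)\Big(\sum_{I\ni d}c_Ix_I\Big)^2\Big].$$

Pseudolikelihood and ratio matching are $(1,e^{O(\sqrt D)})$-local with high probability. Indeed, a union bound gives $\max_{x,d}|z_d|=O(\sqrt D)$. Choose $I$ with the largest $|c_I|$, and choose $d\in I$. For any values of the variables outside $I$, the inner sum has Fourier coefficient $c_I$ at $x_I$. Its magnitude is thus at least $|c_I|$ for some setting of the variables in $I$. That setting has conditional probability $e^{-O(\sqrt D)}$, so $\|H^{-1}\|\le e^{O(\sqrt D)}$.

### 4.3 Contrastive Divergence

Let $\mathcal Lf=\sum_d(f-\mathbb E_\theta[f\mid x_{-d}])$. The operator $S_t=e^{-t\mathcal L}$ describes $t$ sweeps of the continuous-time Gibbs sampler. Pseudolikelihood has $\psi=\mathcal LT$, a time-invariance estimating function in the sense of Baddeley [2000]. Contrastive divergence, with its simulation noise averaged out, has

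$$\psi^t=T-S_tT=\int_0^t\mathcal LS_sT\,ds.\tag{4.2}$$

Since $\mathcal L$ is self-adjoint, $|\mathbb E_\theta[\psi^t_Iu]|\le tD\,\mathbb E_\theta[\operatorname{osc}_1u]$. Since its spectrum lies in $[0,D]$, we have $H\succcurlyeq H^{PL}/(2D)$ for $t\ge1$. Contrastive divergence is therefore $(1,te^{O(\sqrt D)})$-local with high probability.

## 5 Relative Efficiency Results

In both theorems, $k\ge3$ and $\beta$ are fixed, $D\to\infty$, and convergence is in probability over $\theta$.

**Theorem 5.1.** *Let $0<\beta<\beta_c$ and $\beta\ne\beta_d$. There is a $\delta>0$ such that*

$$\sup\big\{\operatorname{eff}:\ \text{the estimator is }(\delta D,e^{\delta D})\text{-local at }\theta\big\}\ \longrightarrow\ 1-q_*^k.$$

*The limit equals one exactly when $\beta<\beta_d$. Contrastive divergence attains the limit whenever $t\to\infty$ and $\log t=o(D)$. There is also a consistent estimator, computable in time polynomial in $D$ and $N$, with efficiency at least $1-q_*^k-o(1)$.*

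**Theorem 5.2.** *Let $0<\beta<\beta_c$ and $Z=Z_{k\beta^2}$. For every admissible $g$, the efficiency of the single-flip estimator converges to*

$$e_g=\frac{k}{k-1+\mathbb E[\phi(Z)^2]/(\mathbb E\phi(Z))^2}.$$

*All but $o(D_\theta)$ of its principal efficiencies are within $o(1)$ of $e_g$. Moreover,*

$$e_g\le e_{PL}=\frac{k}{k-1+1/(1-\gamma(k\beta^2))},$$

*with equality only if $g$ is an affine function of $\log R$. In particular, pseudolikelihood is strictly more efficient than ratio matching.*

The proof has four steps. We first compute how probability mass is arranged around a typical data case. We then show that the matrices in the covariance formula are nearly multiples of the identity. Next we bound how much of $T$ the Gibbs sampler remembers. Finally, we show that this part of $T$ is invisible to every local estimator.

Below, $K$ and $c$ are positive constants that do not depend on $D$, and $\|\cdot\|_*$ is the nuclear norm. The overlap of two configurations is $\rho=x^Tx'/D$. Put $\tau_d=x_dx_d'$, $e_j(\tau)=\sum_{|I|=j}\tau_I$ and $\tilde\rho=|\rho|+D^{-1/2}$. The recursion $(j+1)e_{j+1}=e_1e_j-(D-j+1)e_{j-1}$ gives, for fixed $j$,

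$$e_j(\tau)=\binom Dj\big(\rho^j+O(1/D)\big),\qquad|e_j(\tau)|\le K(D\tilde\rho)^j.\tag{5.1}$$

### 5.1 The Mass Around a Data Case

Let $\ell(x)=2^{-D}\exp(\theta^TT(x)-\beta^2D/2)$, so that $\sum_x\ell(x)=\mathcal Z_\theta/\mathbb E\mathcal Z_\theta$. The *planted law* draws $x$ uniformly and then draws $\theta_I\sim N(\sigma^2x_I,\sigma^2)$ independently. Its density is $\ell(x)$ times the original density of $\theta$. In particular, $x$ given $\theta$ still has law $P_\theta$.

By symmetry, we may take the planted $x$ to be the all-ones vector. Then $\theta^TT(x')=\sigma^2e_k(x')+W(x')$, where $W$ is a centered Gaussian field with covariance $D\xi(\rho)+O(1)$. For $b>0$ and each attainable overlap $q$, define

$$Y_b(q)=\frac1D\log\sum_{x':\,\rho(x,x')=q}2^{-D}\exp\Big(\sigma^2e_k(x')+bW(x')-\frac{\beta^2D}2\Big).$$

Thus $e^{DY_1(q)}$ is the $\ell$-mass at overlap $q$ from $x$.

This is the potential of Franz and Parisi [1995]. El Alaoui et al. [2023] used its planted form to find bottlenecks in spherical models, and the upper bound below follows El Alaoui and Krzakala [2018]. For Ising spins, bottlenecks have been established at large $k$ [Gamarnik et al., 2023; El Alaoui, 2024] and near $\beta_c$ [Auffinger et al., 2025]. We need the exact value of the potential at $q_*$ for every $\beta>\beta_d$.

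We use two published facts. Put

$$A(b,h,q)=\mathbb E\log\cosh\big(h+b\sqrt{\xi'(q)}\,G\big)+\frac{b^2}2\big(\beta^2-\xi(q)-(1-q)\xi'(q)\big).$$

First, the Parisi formula [Talagrand, 2006; Panchenko, 2014], evaluated at the point mass at $q\in[0,1]$, gives

$$\lim_{D\to\infty}\frac1D\mathbb E\log\sum_{x'}2^{-D}e^{bW(x')+h\sum_dx_d'}\le A(b,h,q).\tag{5.2}$$

The $O(1)$ term in the covariance of $W$ does not affect the limit. Second, let

$$X_0=h,\qquad dX_s=\xi''(s)1_{\{s\ge q\}}\tanh(X_s)\,ds+\sqrt{\xi''(s)}\,d\mathsf B_s,$$

where $\mathsf B$ is a Brownian motion, and let $\Gamma(s)=\mathbb E\big[(\mathbb E[\tanh X_1\mid X_s])^2\big]$. Equality holds in Equation 5.2 at $b=1$ if $q$ minimizes $s\mapsto\int_s^1\xi''(v)(\Gamma(v)-v)\,dv$ on $[0,1]$ [Jagannath and Tobasco, 2017].

Define $\Phi_b(q)=A(b,\xi'(q),q)-q\xi'(q)+\xi(q)-\beta^2/2$. Note that $\Phi_1=\Phi$.

**Lemma 5.3.** *Under the planted law, $\mathbb EY_b(q)\le\Phi_b(|q|)+o(1)$ uniformly in $q$. If $\beta>\beta_d$, there are $q_D\to q_*$ with $\mathbb EY_1(q_D)\to\Phi(q_*)$. For fixed $b$ and $\epsilon>0$, all the $Y_b(q)$ are within $\epsilon$ of their means, except with probability $e^{-cD}$.*

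*Proof:* Each $Y_b(q)$ is a $(b\beta/\sqrt D)$-Lipschitz function of independent standard Gaussians. Gaussian concentration gives the last claim. It also lets us exchange expectations and maxima over $q$, at a cost of $o(1)$.

For $q\ge0$, keep only the terms with overlap $q$ in Equation 5.2 and set $h=\xi'(q)$. This gives the first claim. The error is uniform because the finite-$D$ expression is 1-Lipschitz in $h$. For $q<0$, use $\xi(q)\le\xi(|q|)$ and the fact that $W(-\,\cdot)$ has the same law as $W$.

Now take $q=q_*$ and $h=\lambda_*=\xi'(q_*)$. We show that Equation 5.2 is an equality by checking that $\Gamma(s)\le s$ above $q_*$ and $\Gamma(s)\ge s$ below it. Note that $X_{q_*}$ has the law of $Z_{\lambda_*}$.

For $s\ge q_*$, the process $\tanh X_s$ is a martingale. The diffusion $dV=\tanh(V)\,d\lambda+d\mathsf B_\lambda$, started at zero, is distributed as $Z_\lambda$ with a random sign. Its drift is odd, so $|X_s|$ has the law of $|Z_{\xi'(s)}|$. Hence $\Gamma(s)=\gamma(\xi'(s))\le s$.

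For $s\le q_*$, we have $\Gamma(s)=\mathbb E[\tanh Z\tanh Z']$, where $Z,Z'$ are jointly Gaussian copies of $Z_{\lambda_*}$ with covariance $\xi'(s)$. The Hermite expansion writes this as a power series in $\xi'(s)$ with nonnegative coefficients. It is therefore convex in $s$. At $q_*$, its value is $q_*$ and its slope is $\xi''(q_*)\gamma'(\lambda_*)$, which is at most one by Lemma 2.1. Hence $\Gamma(s)\ge s$.

Let $q_D$ maximize $\mathbb EY_1(q)-\xi(q)+\beta^2/2+\lambda_*q$. By the equality just proved, the maximum tends to $A(1,\lambda_*,q_*)$. Equation 5.2 at any other $h$ then gives

$$(h-\lambda_*)q_D\le A(1,h,q_*)-A(1,\lambda_*,q_*)+o(1).$$

Letting $h\to\lambda_*$ from both sides shows that $q_D\to\gamma(\lambda_*)=q_*$. The second claim follows. $\square$

### 5.2 The Efficiency of a Transfer Function

The first statement of the next lemma is due to Chen [2019]. It follows here from the same calculation as the second.

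**Lemma 5.4.** *Let $\beta<\beta_c$. The original and planted laws of $\theta$ differ by $o(1)$ in total variation. Let $f_I=x_I\,\alpha((z_d)_{d\in I})$, where $\alpha$ is symmetric, continuous and of at most exponential growth. Let $a$ be the mean of $\alpha^2$ at $k$ independent copies of $Z_{k\beta^2}$. Then, in probability,*

$$\big\|\mathbb E_\theta[ff^T]-a\,\mathrm{Id}\big\|_*=o(D_\theta).$$

*Proof:* Fix a small $\epsilon>0$. Call $x$ *good* if $\max_d|z_d|\le\log D$ and the $\ell$-mass of $\{x':|\rho(x,x')|>\epsilon\}$ is at most $e^{-cD}$. Under the planted law, the $z_d$ are Gaussian with mean and variance $k\beta^2$ and covariances $O(1/D)$. By Lemmas 2.1 and 5.3, the planted $x$ is good with probability $1-o(1)$ if $c$ is small.

Put $M=\sum_{x\text{ good}}\ell(x)f(x)f(x)^T$. Under the original law, $\mathbb E\operatorname{tr}M=(a+o(1))D_\theta$, and the omitted terms have expected trace $o(D_\theta)$. We will show that

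$$\mathbb E\|M\|_F^2=\mathbb E\sum_{x,x'\text{ good}}\ell(x)\ell(x')\big(f(x)^Tf(x')\big)^2\le(a^2+o(1))D_\theta.\tag{5.3}$$

Pairs with $|\rho|>\epsilon$ contribute $D^{O(1)}e^{-cD}$. For the other pairs, we drop the requirement of goodness.

Given $x$ and $x'$, the vectors $z=z(x)$ and $z'=z(x')$ are centered Gaussian under the original law. Each has covariance

$$V=\sigma^2\tbinom{D-2}{k-1}\mathrm{Id}+\sigma^2\tbinom{D-2}{k-2}\mathbf 1\mathbf 1^T\succcurlyeq c\,\mathrm{Id}.$$

Their cross-covariance is $(V_\tau)_{de}=\sigma^2\sum_{I\ni d,e}\tau_I$. By Equation 5.1, its diagonal entries are $O(\tilde\rho^{k-1})$ and its other entries are $O(\tilde\rho^{k-2}/D)$. The vector $V_\tau\mathbf 1/k$ equals the diagonal of $V_\tau$.

Put $C=V^{-1/2}V_\tau V^{-1/2}$ and $w=V^{1/2}\mathbf 1/k$. For $|\rho|\le\epsilon$ with $\epsilon$ small, these bounds and $k\ge3$ give

$$\|C\|\le\tfrac12,\qquad\|C\|_F^2+|Cw|^2+|w^TCw|\le KD\tilde\rho^3.$$

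Here we used $w^TCw=\sigma^2e_k(\tau)$.

Introduce a reference law under which $\tau$, $z$ and $z'$ are independent, $\tau$ is uniform, and $z$ and $z'$ each have the planted law. Equivalently, $V^{-1/2}z$ and $V^{-1/2}z'$ are $N(w,\mathrm{Id})$. Let $\Omega$ be the original joint density of $(z,z')$ given $\tau$, divided by the product of its marginals. Since $\theta^TT(x)=\mathbf 1^Tz/k$, the weight $\ell(x)$ is a function of $z$. The remaining pairs therefore contribute at most

$$\mathbb E_{\rm ref}\big[1_{\{|\rho|\le\epsilon\}}\,\Omega\,U^2\big],\qquad U=\sum_I\tau_I\,\alpha((z_d)_{d\in I})\,\alpha((z'_d)_{d\in I}).$$

Diagonalizing $C$ and evaluating the Gaussian integrals gives

$$\mathbb E_{\rm ref}[\Omega\mid\tau]=e^{w^TCw},\qquad\mathbb E_{\rm ref}[\Omega^2\mid\tau]=\frac{\exp\big(2w^TC(\mathrm{Id}-C)^{-1}w\big)}{\det(\mathrm{Id}-C^2)}.$$

Both are $\exp(O(D\tilde\rho^3))$. The variable $\sqrt D\rho$ is sub-Gaussian. Thus $D\tilde\rho^3\to0$ in probability, and both expressions are uniformly integrable on $\{|\rho|\le\epsilon\}$ when $\epsilon$ is small. It follows that $1_{\{|\rho|\le\epsilon\}}\Omega\to1$ in $L^2$.

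Orthogonality of the $\tau_I$ gives $\mathbb E_{\rm ref}U^2=(a^2+o(1))D_\theta$. Bonami's fourth-moment inequality for polynomials of degree $k$ gives $\mathbb E_{\rm ref}U^4=O(D_\theta^2)$. Equation 5.3 now follows from Cauchy–Schwarz. Together with the trace, it gives $\mathbb E\|M-a\,\mathrm{Id}\|_F^2=o(D_\theta)$, and so $\|M-a\,\mathrm{Id}\|_*=o(D_\theta)$.

The same calculation with the scalar $1$ in place of $f$ gives $\sum_x\ell(x)\to1$ in $L^1$. This is the total variation claim. Restoring the omitted terms and dividing by $\sum_x\ell(x)$ completes the proof. $\square$

From now on we move freely between the two laws of $\theta$.

Taking $\alpha=1$ gives $\|\mathbb E_\theta[TT^T]-\mathrm{Id}\|_*=o(D_\theta)$. Since $|\mathbb E_\theta T|^2\le\|\mathbb E_\theta[TT^T]\|=o(D_\theta)$, we also have $\|\mathcal F-\mathrm{Id}\|_*=o(D_\theta)$.

For any estimator, let $\Pi$ be the projection in $L^2(P_\theta)$ onto the span of the coordinates of $\Psi$. Then $\Pi T=\Sigma^{-1}\Psi$, whose covariance is $\Sigma^{-1}$. Because $0\preccurlyeq\Sigma^{-1}\preccurlyeq\mathcal F$, the traces of $\Sigma^{-1}$ and $\mathcal F^{-1}\Sigma^{-1}$ differ by at most $\|\mathcal F-\mathrm{Id}\|_*$. Hence, uniformly over all estimators,

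$$\operatorname{eff}=\frac1{D_\theta}\sum_I\|\Pi x_I\|^2+o(1).\tag{5.4}$$

*Proof of Theorem 5.2:* Apply Lemma 5.4 to $T$, $\psi$ and $T+\psi$, and recall that $H$ is symmetric. Up to errors of nuclear norm $o(D_\theta)$,

$$H=k\,\mathbb E\phi(Z)\,\mathrm{Id},\qquad J=\big(k\,\mathbb E[\phi(Z)^2]+k(k-1)(\mathbb E\phi(Z))^2\big)\,\mathrm{Id}.$$

Each of $H$, $J^{-1}$ and $\mathcal F^{-1/2}$ is therefore a multiple of the identity, plus a matrix of norm $o(1)$, plus a matrix of rank $o(D_\theta)$. The same holds for $\mathcal F^{-1/2}HJ^{-1}H\mathcal F^{-1/2}$, with multiple $e_g$. Its eigenvalues lie in $[0,1]$, so the first two claims follow.

Since $e^z\phi(z)$ is even, $\mathbb E[\phi(Z)\tanh Z]=0$. By Cauchy–Schwarz,

$$(\mathbb E\phi(Z))^2=\big(\mathbb E[\phi(Z)(1-\tanh Z)]\big)^2\le\mathbb E[\phi(Z)^2]\,\big(1-\gamma(k\beta^2)\big).$$

Equality requires $\phi\propto1-\tanh$, which means $g'(R)\propto1/R$. $\square$

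### 5.3 Attaining the Limit

**Lemma 5.5.** *Let $t=t_D\to\infty$. Under the planted law, run two independent Gibbs samplers from $x$ for time $t$. The overlap of their end points satisfies $|\rho|\le q_*+o(1)$ in probability.*

*Proof:* We use the cavity method, removing a fixed number of variables. Allow any sequence $\sigma$ with $\sigma^2D_\theta/D\to\beta^2$. Let $\bar q\in[0,1]$ be the smallest number such that $|\rho|\le\bar q+o(1)$ in probability, for all such sequences and all $t\to\infty$. Put $\bar\lambda=\xi'(\bar q)$. We will show that, for every fixed $n$,

$$\limsup_{D\to\infty}\mathbb E\rho^n\le\gamma(\bar\lambda)^n.\tag{5.5}$$

Markov's inequality with large even $n$ then gives $\bar q\le\gamma(\xi'(\bar q))$. This implies $\bar q\le q_*$.

Write $x=(s,y)$, where $s$ holds the first $n$ variables. Let $\pi=s_1\cdots s_n$ and $f=S_t\pi$. By exchangeability, $\mathbb E\rho^n=\mathbb Ef^2+o(1)$.

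For a joint density $p$ of $(\theta,x)$, the Dirichlet form of its Gibbs sampler is

$$\mathcal E_p(f)=\int\sum_{\{x,x'\}}\frac{p(\theta,x)\,p(\theta,x')}{p(\theta,x)+p(\theta,x')}\big(f(\theta,x)-f(\theta,x')\big)^2d\theta,$$

where the sum is over edges of the cube. Let $p$ be the planted density. We have $|f|\le1$, and the spectral theorem gives

$$\mathcal E_p(f)\le1/t,\qquad\mathbb Ef^2\le\mathbb E[\pi f].\tag{5.6}$$

*Step 1: changing the sampler.* Let $\theta'$ consist of the weights that involve only $y$. Define $p_0$ by giving $(\theta',y)$ its planted law, making $s$ uniform, and making the other weights $N(0,\sigma^2)$, all independently. The ratio $\Lambda=p/p_0$ satisfies

$$\log\Lambda=\sum_{I\cap\{1,\dots,n\}\ne\emptyset}(\theta_Ix_I-\sigma^2/2).$$

There are $O(\sigma^{-2})$ terms. Hence $\mathbb E_{p_0}\Lambda^2\le K$ and $\mathcal E_{p_0}(\log\Lambda)\le K$.

Put $L=\frac14\log t$, $\chi=\min\{1,(2+L^{-1}\log\Lambda)_+\}$ and $\tilde f=\chi f$. Then $\tilde f=f$ except with planted probability at most $e^{-L}$. Across an edge,

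$$|\tilde f-\tilde f'|\le\min(\chi,\chi')\,|f-f'|+|\chi-\chi'|.$$

If $\min(\chi,\chi')>0$, the edge weight under $p_0$ is at most $e^{2L}$ times that under $p$. Therefore

$$\mathcal E_{p_0}(\tilde f)\le\eta:=2e^{2L}/t+2K/L^2\to0.$$

Draw $(\theta,x)$ from $p$, and run the Gibbs sampler of $p_0$ from $x$ for time $\eta^{-1/2}$. Call the result $\hat x=(\hat s,\hat y)$. By Cauchy–Schwarz and the spectral theorem under $p_0$,

$$\mathbb E|\tilde f(\theta,x)-\tilde f(\theta,\hat x)|\le(\mathbb E_{p_0}\Lambda^2)^{1/2}(2\eta^{1/2})^{1/2}\to0.$$

So $f$ is within $o(1)$ in $L^2$ of a function of $(\theta,\hat x)$. Equation 5.6 and Cauchy–Schwarz now give

$$\mathbb Ef^2\le\mathbb E\big[(\mathbb E[\pi\mid\theta,\hat x])^2\big]+o(1).\tag{5.7}$$

*Step 2: reduction to Gaussian observations.* The expectation on the right is one minus the minimum mean squared error for $\pi$. It changes by $O(\epsilon)$ if the joint law changes by $\epsilon$ in total variation.

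At a cost of $o(1)$, we may replace $\hat s$ by independent noise. We may do the same for the weights that involve two or more of the $s_i$, since their total signal-to-noise ratio is $O(1/D)$. Given $(\theta',\hat y)$, the remaining weights, divided by $\sigma$, are

$$s_iv+G_i\quad(i=1,\dots,n),\qquad v=\sigma\,(y_I)_{|I|=k-1},$$

where the $G_i$ are independent standard Gaussian vectors.

Let $\nu$ be the law of $v$ given $(\theta',\hat y)$, and let $v,v'$ be independent draws from $\nu$. By reversibility, $y$ given $(\theta',\hat y)$ is the end point of a Gibbs sampler started at $\hat y$, in the planted model on $D-n$ variables. Its running time tends to infinity. The definition of $\bar q$ and Equation 5.1 therefore give

$$\mathbb E(v^Tv'-\bar\lambda)_+\to0.\tag{5.8}$$

*Step 3: bounding the usable signal.* Fix $\epsilon>0$. Let $u$ be the projection of $v$ onto the eigenvectors of $\mathbb E_\nu[vv^T]$ with eigenvalues at least $\epsilon$. Since $|v|^2\le K$, there are at most $K/\epsilon$ such eigenvectors, and $\mathbb E_\nu(v^Tv'-u^Tu')^2\le K\epsilon$.

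Fix $s$ and compare the laws of the observations with signals $v$ and $u$. Their densities relative to pure noise have squared $L^2$ distance

$$\mathbb E_\nu\big[e^{nv^Tv'}-e^{nu^Tu'}\big]\le K\sqrt\epsilon.$$

We may therefore replace $v$ by $u$ at a cost of $O(\epsilon^{1/4})$.

Partition the range of $u$ into cells of diameter $\epsilon$, with the number of cells bounded independently of $D$. For a cell $\mathcal C$, let $\bar v=\mathbb E_\nu[v\mid u\in\mathcal C]$. Then

$$\nu(u\in\mathcal C)^2\,(|\bar v|^2-\bar\lambda)\le\mathbb E_\nu(v^Tv'-\bar\lambda)_+.$$

By Equation 5.8, the cell containing $u$ has $|\bar v|^2\le\bar\lambda+\epsilon$ with probability tending to one. On that cell, $|u|\le|\bar v|+\epsilon$.

Revealing $u$ can only improve the prediction of $\pi$. Given $u$, the $s_i$ are observed through independent scalar Gaussian channels with signal-to-noise ratio $|u|^2$. The conditional mean of $\pi$ then has second moment $\gamma(|u|^2)^n$. Substituting in Equation 5.7 and letting $\epsilon\to0$ proves Equation 5.5. $\square$

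**Proposition 5.6.** *Let $\beta<\beta_c$. Contrastive divergence with $t\to\infty$ has efficiency at least $1-q_*^k-o(1)$. So does a consistent polynomial-time estimator.*

*Proof:* The function $\psi^t_I$ lies in the range of $\Pi$, so

$$\|\Pi x_I\|^2\ge1-\|x_I-\psi_I^t\|^2=1-\|S_tx_I\|^2.\tag{5.9}$$

By Equation 5.1, the average of $\|S_tx_I\|^2$ over $I$ is $\mathbb E[\rho^k\mid\theta]+o(1)$, with $\rho$ as in Lemma 5.5. That lemma and Equation 5.4 give the first claim.

For the second claim, take $t=\log D$. Then $\psi^t=\mathcal LU$, where $U=\int_0^tS_sT\,ds$. Draw and store the random numbers for $D^4$ runs of the sampler. Let $\hat U(x)$ be the average of the path integral of $T$ over these runs when they start at $x$. By Hoeffding's inequality and a union bound, with high probability $|\hat U_I(x)-U_I(x)|\le D^{-5/4}$ for all $x$ and $I$.

Draw $\zeta$ uniformly from $(0,1/D)$ and put $\hat\psi=\mathcal L(\hat U+\zeta T)$. Each $\hat\psi_I$ is uniformly within $o(1)$ of $\psi_I^t$, so Equation 5.9 still holds up to $o(1)$. The matrix $H$ of $\hat\psi$ is almost surely invertible, because its determinant is a polynomial in $\zeta$ with leading coefficient $\det H^{PL}$.

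To compute the estimator, run the simulations at the pseudolikelihood estimate. Hold $\hat U$ fixed and take one Newton step from that estimate on the equation

$$\sum_n\mathcal L_\theta(\hat U+\zeta T)(x_n)=0.$$

This takes polynomial time, and the equation is exactly unbiased for any fixed $\hat U$. The simulated paths depend on $\theta$ through finitely many comparisons, which are almost surely strict at the true value. As $N\to\infty$, the computed $\hat U$ therefore equals its value at the true $\theta$ with probability tending to one. The one-step estimator thus has influence function $H^{-1}\hat\psi$ [van der Vaart, 2000, Sec. 5.7]. $\square$

### 5.4 The Barrier

For $\beta<\beta_d$, Proposition 5.6 and Section 4.3 already prove Theorem 5.1. Now let $\beta_d<\beta<\beta_c$. Choose $q_0$ and $\delta_0>0$ so that $[q_0-2\delta_0,q_0+2\delta_0]\subset(q_-,q_*)$. The *cap* of $x$ is the set $\{x':\rho(x,x')\ge q_0\}$. Let $u_I(x)$ be the mean of $x'_I$ under $P_\theta$ conditioned on this cap.

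**Lemma 5.7.** *With high probability, $\max_I\mathbb E_\theta[\operatorname{osc}_{\delta_0D}u_I]\le e^{-cD}$. The quantity $\Delta=D_\theta^{-1}\sum_I\|x_I-u_I\|^2$ satisfies $\mathbb E\Delta\le1-q_*^k+o(1)$.*

*Proof:* We work under the planted law. The maximum of $\Phi$ over $|q-q_0|\le2\delta_0$ is strictly below $\Phi(q_*)$. By Lemma 5.3, except with exponentially small probability, the configurations in this band have exponentially less mass than the cap.

Flipping at most $\delta_0D$ coordinates of $x$ changes its cap only inside the band. It therefore changes every $u_I$ by an exponentially small amount. Since $|u_I|\le1$, Markov's inequality gives the first claim.

On $[q_0,1]$, the function $\Phi$ has its unique maximum at $q_*$. By Lemma 5.3, a draw from the cap has overlap $q_*+o(1)$ with $x$. Equation 5.1 then gives

$$\frac1{D_\theta}\sum_I\mathbb E[x_Iu_I]\to q_*^k.\tag{5.10}$$

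Next, let $F(b)=D^{-1}\mathbb E\log\sum_{q\ge q_0}e^{DY_b(q)}$. This function is convex, and Gaussian integration by parts gives

$$F'(1)=\beta^2\Big(1-\frac1{D_\theta}\sum_I\mathbb Eu_I^2\Big).$$

By Lemma 5.3, $F(1)\to\Phi(q_*)$ and $F(b)\le\Phi_b(q_b)+o(1)$, where $q_b$ maximizes $\Phi_b$ on $[q_0,1]$. For $b<1$, convexity gives

$$\liminf_{D\to\infty}F'(1)\ge\frac{\Phi_1(q_b)-\Phi_b(q_b)}{1-b}.$$

As $b\uparrow1$, we have $q_b\to q_*$. The right side therefore tends to

$$\partial_b\Phi_b(q_*)\big|_{b=1}=\lambda_*(1-q_*)+\beta^2-\xi(q_*)-(1-q_*)\lambda_*=\beta^2(1-q_*^k).$$

Hence $D_\theta^{-1}\sum_I\mathbb Eu_I^2\le q_*^k+o(1)$. Together with Equation 5.10, this proves the second claim. $\square$

*Proof of Theorem 5.1:* Take $\delta<\min(\delta_0,c)$, and consider any $(\delta D,e^{\delta D})$-local estimator. If $f=a^T\Psi$ has unit norm, then $a=\mathbb E_\theta[fT]$, so $|a|\le\sqrt{D_\theta}$. By Equation 3.2 and Lemma 5.7,

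$$\|\Pi u_I\|\le\sqrt{D_\theta}\,e^{(\delta-c)D}\to0.$$

Thus $\|\Pi x_I\|\le\|x_I-u_I\|+o(1)$. Equation 5.4 gives $\operatorname{eff}\le\Delta+o(1)$, simultaneously for all such estimators.

By Section 4.3, contrastive divergence with $t\to\infty$ and $\log t=o(D)$ is one of them. Proposition 5.6 therefore gives $\Delta\ge1-q_*^k-o(1)$ in probability. Since $\Delta$ is bounded and $\mathbb E\Delta\le1-q_*^k+o(1)$, it converges to $1-q_*^k$ in probability. So do the efficiency of contrastive divergence and the supremum in the theorem. $\square$

### 5.5 High Orders and Numerical Values

**Corollary 5.8.** *Fix $0<\beta<\sqrt{2\log2}$. For all large $k$, we have $\beta_d<\beta<\beta_c$. As $k\to\infty$,*

$$1-q_*^k=e^{-k\beta^2/2+O(\log k)},\qquad\frac{e_{PL}}{1-q_*^k}\to1.$$

*Proof:* As $\lambda\to\infty$,

$$1-\gamma(\lambda)=e^{-\lambda/2}\,\mathbb E\operatorname{sech}(\sqrt\lambda\,G)=e^{-\lambda/2+O(\log\lambda)}.$$

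For large $k$, it follows that $\gamma(\xi'(q))>q$ at $q=1-k^{-3}$. Hence $\beta>\beta_d$, $q_*>1-k^{-3}$ and $k\beta^2-\lambda_*\to0$. Also $\Phi(q_*)\to\beta^2/2-\log2<0$, so $\beta<\beta_c$.

Since $\gamma'\le1-\gamma$, the function $\log(1-\gamma)$ is 1-Lipschitz. Therefore $1-q_*\sim1-\gamma(k\beta^2)$. Both $1-q_*^k$ and $e_{PL}$ are then asymptotic to $k(1-\gamma(k\beta^2))$. $\square$

At low order there is much more room to improve on pseudolikelihood. For $k=3$, approximate evaluation of the scalar integrals gives $\beta_d\approx1.037$, $\beta_c\approx1.086$ and the following limiting efficiencies. The proofs do not use these values.

| Inverse temperature | Ratio matching | Pseudolikelihood | Best local estimator |
|---|---|---|---|
| just below $\beta_d$ | 0.22 | 0.27 | 1 |
| just above $\beta_d$ | 0.22 | 0.27 | 0.73 |
| just below $\beta_c$ | 0.18 | 0.23 | 0.46 |

## 6 Conclusions and Future Work

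In random higher-order Boltzmann machines, the inefficiency of pseudolikelihood has two parts. The first cannot be reduced by changing the single-flip transfer function, but a slowly growing number of Gibbs sweeps removes it. The second appears at the dynamical transition and equals $q_*^k$. It persists with neighborhoods of radius $\delta D$, and with any subexponential number of sweeps started from the data.

Several cases remain open. Theorem 5.1 does not cover $\beta=\beta_d$, and neither theorem covers $\beta\ge\beta_c$ or pairwise models. The barrier applies to local estimators, and we do not claim that it holds for all polynomial-time algorithms. It would be useful to know whether approximations to the likelihood can cross it. For models on sparse random graphs, we expect the tree reconstruction threshold to take the place of $\beta_d$.
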